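# A short proof of the regret and complexity bounds for online river pollution source identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Jiang and Liu estimate the mass, location and time of a river pollution release by an online gradient method with vector-valued, adaptive step sizes. For $N$ samples and a window of length $w$, their main theorem bounds the local regret by $(\delta+2\kappa/w)^2N$ and the number of gradient steps by $O(N/w)$. In this paper, a short self-contained proof is given. Two observations replace the projection lemmas and the drift estimate of the earlier proofs. On the feasible box, the projected gradient is the gradient clipped coordinate by coordinate. In the step count, each loss telescopes separately over the rounds that it spends in the window. The same argument halves the step bound for squared losses, and the resulting constant is sharp.

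## 1 Introduction

After a pollutant is spilled into a river, the response depends on how much was released, where, and when. Downstream sensors report one concentration at a time, and a new estimate is wanted after each report. A guarantee for such a procedure should cover both the quality of the estimates and the work needed to compute them.

### 1.1 Pollution Source Identification

Huang, Jiang and Liu (2020), cited below as HJL, turn each report into a non-convex squared loss through the advection-dispersion equation. Their method, adaptive time-smoothed online gradient descent (ATGD), runs projected gradient descent on the average of the last $w$ losses. Since the three unknowns have different scales, each has its own step size, adjusted by a line search. Their main result is the guarantee for ATGD (HJL, Theorem 3.2), and it is the subject of this paper. Their perturbed and multi-start extensions are not considered.

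### 1.2 Online Learning

The closest earlier work is Hazan, Singh and Zhang (2017), cited as HSZ. They introduce local regret and prove the corresponding theorem for one fixed scalar step size on a convex set. HJL adapt that proof lemma by lemma. Hallak, Mertikopoulos and Cevher (2021) extend the method to composite losses, and Ji, Pang and Xu (2026) extend it to difference-of-convex compositions. Hallak (2026) studies a regret without a window. These three works also use scalar step sizes.

The outline followed here is due to HSZ: the stopping test controls the regret, and the decrease of the objective controls the number of steps. Several ingredients are classical:

- Diagonal scaling under bound constraints appears in Bertsekas (1982).
- Monotonicity of the projected gradient in a scalar step size appears in Gafni and Bertsekas (1984) and Calamai and Moré (1987).
- Bounding backtracked steps from below goes back to Armijo (1966).

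The loss-by-loss summation is elementary, but no earlier use of it for this count is known to the author.

### 1.3 Contributions and Organization

1. Both parts of the theorem are proved without auxiliary lemmas and without the geometry of convex projections. The table shows what is replaced.

| Task | HSZ (fixed scalar step) | HJL | This paper |
|---|---|---|---|
| Changing the gradient | Proposition 2.4 | Proposition 2.9 | Formula (3) |
| Changing the step size | Not treated | Asserted | Formula (3) |
| Decrease per step | Lemmas 3.2 and 3.3 | Lemmas C.1 and C.2 | Formula (3) in Taylor's bound |
| Total decrease | Drift and boundary estimates | Drift and boundary estimates | Exact identity (9) |

2. The shorter proof gives a stronger statement. The step bound is at least halved for squared losses, and the only upper restriction on the step sizes is that each be less than $2/\beta$. The vector $\eta'$, whose existence HJL assert, is given explicitly.

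Section 2 fixes the setting. Section 3 states the algorithm and the theorem, with the proofs in Appendix A. Section 4 tests the hypotheses and the constant on three examples, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notations

The Euclidean norm is $\|\cdot\|$. For a positive vector, $\|\cdot\|_\infty$ and $\|\cdot\|_{\min}$ are its largest and smallest entries. Products $\otimes$, quotients $\oslash$, powers and inequalities of vectors are taken coordinatewise, and $\mathbf 1$ is the all-ones vector. The nearest-point map onto $\mathcal F$ is $\Pi_{\mathcal F}$. One sensor is fixed throughout.

### 2.2 Problem Formulation

The unknown is $x=(s,l,t)$. A sensor at location $l_m$ reads concentration $c^n$ at time $t^n$, which gives the loss

$$
\Psi^n(x)=\left(\frac{s}{A\sqrt{4\pi D(t^n-t)}}\exp\left[-\frac{(l_m-l-v(t^n-t))^2}{4D(t^n-t)}-k(t^n-t)\right]-c^n\right)^2. \tag{1}
$$

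Here $A,D,v,k$ are physical constants. In HJL, the feasible set $\mathcal F=\mathcal S\times\mathcal L\times\mathcal T$ is convex and compact, so it is a box, and it lies in the half-space $\{t<\min_n t^n\}$. Only the following properties are used.

**Assumption 2.1.**

(i) $\mathcal F=\prod_{i=1}^d[a_i,b_i]$ with $a_i<b_i$.

(ii) On $\mathcal F$, each of $\Psi^1,\dots,\Psi^N$ satisfies $|\Psi^n|\le B$, is $\kappa$-Lipschitz, and has a $\beta$-Lipschitz gradient.

(iii) For some $\rho,\tilde\beta>0$, each loss is defined and has a $\tilde\beta$-Lipschitz gradient on the set of points within distance $\rho$ of $\mathcal F$.

These conditions add nothing to the setting of HJL. A coordinate with $a_i=b_i$ never moves and has zero projected gradient, so it can be deleted. Part (ii) is their hypothesis, and it gives $\|\nabla\Psi^n\|\le\kappa$. Part (iii) holds for (1), because these losses are infinitely differentiable on an open half-space containing the compact set $\mathcal F$. It is needed only for their line search, which may evaluate losses outside $\mathcal F$.

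Let $\Delta=\max_n(\max_{\mathcal F}\Psi^n-\min_{\mathcal F}\Psi^n)$. Then $\Delta\le2B$, and $\Delta\le B$ for nonnegative losses such as (1).

**Definition 2.2** (HSZ; HJL). Put $\Psi^n=0$ for $n\le0$ and $F^n=\frac1w\sum_{j=n-w+1}^n\Psi^j$, where $1\le w\le N$. For a positive vector $\eta$, the *projected gradient* of $f$ and the *local regret* of $x^1,\dots,x^N$ are

$$
\nabla_{\mathcal F,\eta}f(x)=\bigl(x-\Pi_{\mathcal F}[x-\eta\otimes\nabla f(x)]\bigr)\oslash\eta,
\qquad
\mathfrak R_w(N)=\sum_{n=1}^N\|\nabla_{\mathcal F,\eta}F^n(x^n)\|^2. \tag{2}
$$

Each $F^n$ inherits the bounds of Assumption 2.1.

### 2.3 Properties of the Projected Gradient

Fix $f$ and $x\in\mathcal F$, and write $g=\nabla f(x)$ and $p(\eta)=\nabla_{\mathcal F,\eta}f(x)$. Projection onto a box clips each coordinate. Hence $p_i(\eta)$ is $g_i$ clipped to the interval $[(x_i-b_i)/\eta_i,\ (x_i-a_i)/\eta_i]$, which contains $0$. That is,

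$$
p_i(\eta)=\operatorname{sgn}(g_i)\min\{|g_i|,\ r_i/\eta_i\}, \tag{3}
$$

where $r_i=x_i-a_i$ if $g_i\ge0$, and $r_i=b_i-x_i$ otherwise. Being a clipping, $p_i(\eta)$ is a $1$-Lipschitz function of $g_i$. As $\eta_i$ grows, $|p_i(\eta)|$ does not increase and $\eta_i|p_i(\eta)|$ does not decrease.

The only other tool is Taylor's bound (see Nesterov, 2004, Lemma 1.2.3). If $u_ig_i\ge0$ for all $i$, and $\nabla f$ is $\beta$-Lipschitz on the segment from $x$ to $x-u$, then

$$
f(x)-f(x-u)=\int_0^1\langle\nabla f(x-\theta u),u\rangle\,d\theta\ \ge\ \sum_i|u_i|\Bigl(|g_i|-\frac\beta2|u_i|\Bigr). \tag{4}
$$

## 3 The Algorithm

The two procedures of HJL are restated below. In both, $p(\eta)$ means $\nabla_{\mathcal F,\eta}F^n(x)$ at the current point $x$.

> **Algorithm 1 (ATGD).** Given $w$, a tolerance $\delta>0$ and $x^1\in\mathcal F$, do the following for $n=1,\dots,N$.
>
> 1. Receive $\Psi^n$ and compute a positive initial step vector $\eta^{0,n}$ from $F^n$. Put $x:=x^n$ and $\eta:=\eta^{0,n}$.
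> 2. While $\|p(\eta)\|>\delta$, obtain a new $\eta$ from Algorithm 2 and take the *gradient step* $x:=x-\eta\otimes p(\eta)$.
> 3. Put $x^{n+1}:=x$.

> **Algorithm 2 (normalized backtracking).** Given $\tau\in(0,1)^d$ and $\gamma\ge0$, return the first vector $\eta=\tau^j\otimes\eta^{0,n}$, $j=0,1,\dots$, for which
> $$F^n\bigl(x-\eta\otimes p(\eta)/\|p(\eta)\|\bigr)\le F^n(x)+\gamma\|\eta\otimes p(\eta)\|.$$

HJL write $\beta$ for the parameter $\gamma$. A trial point where $F^n$ is undefined counts as rejected. The division is legitimate because, by (3), whether $p(\eta)$ vanishes does not depend on $\eta$. By (2), every gradient step lands in $\mathcal F$.

The analysis in HJL treats the initial vectors as a single vector $\eta^0$. To cover initial vectors that vary as well, let $\eta^0$ be their coordinatewise maximum, and put $H=\|\eta^0\|_\infty$. Their initialization (HJL, Algorithm 3) requires $\|\eta^{0,n}\|_{\min}>\frac\beta2\|\eta^{0,n}\|_\infty^2$. Applying this in a round with $\|\eta^{0,n}\|_\infty=H$ gives

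$$
\|\eta^0\|_{\min}>\beta H^2/2,\qquad\text{and in particular}\qquad H<2/\beta. \tag{5}
$$

The first result keeps the line search away from zero. It is a quantitative form of Theorem 3.1 of HJL.

**Theorem 3.1.** *Under Assumption 2.1, let $L\ge0$ be the least integer with $\|\tau^L\otimes\eta^0\|_\infty\le\min\{\rho,2\delta/\tilde\beta\}$. Every call of Algorithm 2 stops at some $j\le L$. Hence all step sizes used are at least $\min_n\|\tau^L\otimes\eta^{0,n}\|_{\min}>0$.*

### 3.1 Performance Analysis

**Theorem 3.2.** *Suppose that Assumption 2.1 holds and $H<2/\beta$. Let $h>0$ be any lower bound on the step sizes used, including the initial ones, such as the bound in Theorem 3.1. Put $\alpha=h(1-\beta H/2)$. Then Algorithm 1 terminates, and the following hold.*

*(i) The local regret, measured with $\eta=\eta^0$ or with any larger vector, satisfies*

$$
\mathfrak R_w(N)\le\Bigl(\delta+\frac{2\kappa}{w}\Bigr)^2N.
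$$

*(ii) The total number $T$ of gradient steps satisfies*

$$
T\le\frac{\Delta}{\delta^2\alpha w}\,N. \tag{6}
$$

*In particular, under (5), the vector $\eta'=\min\{\|\eta^0\|_{\min},\ \alpha+\beta H^2/2\}\,\mathbf 1$ satisfies $\eta'\le\eta^0$ and*

$$
T\le\frac{2B}{\delta^2\bigl(\|\eta'\|_{\min}-\frac{\beta}{2}\|\eta^0\|_\infty^2\bigr)w}\,N, \tag{7}
$$

*with a positive denominator.*

Part (i) and inequality (7) are Theorem 3.2 of HJL, whose proof also measures the regret with $\eta^0$.

**Remark 3.3.**

(i) HJL take $\eta'$ to be a lower bound on the step vectors. That choice is covered whenever it makes the denominator of (7) positive, since $h=\|\eta'\|_{\min}$ gives $h-\beta H^2/2\le\alpha$. For the losses (1), the bound (6) is then at most half of (7).

(ii) The proof of Theorem 3.2 uses only the inequalities $h\mathbf 1\le\eta\le\eta^0$ about the step vectors. It therefore applies to any line search with that property.

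(iii) Three points left open in the original proof are covered. The loop test and the following step may use different step vectors, the step sizes need a positive lower bound, and the steps of round $N$ must be counted.

(iv) Identity (9) below holds on any domain. Used in the proof of Theorem 3.1(ii) of HSZ, it replaces their factor $2Nw+w^2$ by $2Nw$.

## 4 Examples

The losses in this section are affine, so $\beta>0$ may be taken as small as desired and (5) holds.

**Example 4.1** (The box is needed). Let $\mathcal F$ be the triangle $\{0\le x_2\le x_1\le1\}$. Take $N=w=\delta=\kappa=1$, $\Psi^1(x)=x_1$, the starting point $(1,1)$, and $\eta^0=(1,1/8)$. The point $(0,1)$ projects to $(1/2,1/2)$, so the projected gradient is $(1/2,4)$. The regret is $65/4$, which exceeds $(\delta+2\kappa)^2=9$.

Thus, with vector step sizes, part (i) is false for general convex sets, and convexity alone cannot prove it. The underlying conflict between scaling and Euclidean projection is familiar from Bertsekas (1982) and Gafni and Bertsekas (1984).

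**Example 4.2** (The regret cannot be measured with an arbitrary step size). Let $\mathcal F=[0,1]$, $\Psi^n(x)=x$, $w=8$, $\eta^{0,n}=1$ and $x^1=\delta=1/4$. By (3), the algorithm never moves. Measured with $\eta=1/4$, each round $n\ge8$ contributes $1$ to the regret. For $N\ge10$, the total exceeds $(\delta+2\kappa/w)^2N=N/4$.

**Example 4.3** (The constant in (6) is sharp). Let $\mathcal F=[0,1]$, with $\Psi^n(x)=x$ for odd $n$ and $\Psi^n(x)=1-x$ for even $n$, so that $\Delta=1$. Take $w$ odd, $\delta<1/w$, $x^1=0$ and $\eta^{0,n}=w/J$ for a positive integer $J$. Algorithm 2 always accepts its first trial, so one may take $h=H=w/J$.

The iterate stays at $0$ through round $w$. After that, $F^n$ has slope $(-1)^{n+1}/w$, and each round crosses the interval in exactly $J$ steps. Hence $T=J(N-w)$, while the right side of (6) is

$$
\frac{JN}{(\delta w)^2(1-\beta H/2)}.
$$

The ratio tends to $1$ as $\beta\downarrow0$, $\delta\uparrow1/w$ and $N\to\infty$.

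This run is also a run of the deterministic method of Hallak, Mertikopoulos and Cevher (2021), with their tolerance parameter equal to $w\delta$. The horizon-free count $O(w^2)$ in Theorem 3.2 of their arXiv version therefore cannot hold as stated, and it offers no shortcut to part (ii).

## 5 Conclusion

The guarantee for ATGD follows from the clipping formula, Taylor's bound and one exchange of sums. One question remains about the normalized line search. With equal shrinking factors and small $\delta$, the lower bound in Theorem 3.1 is of order $\delta$, so (6) is of order $\delta^{-3}$. Whether this dependence is attained is not settled here.

## References

Armijo, L. (1966). Minimization of functions having Lipschitz continuous first partial derivatives. *Pacific Journal of Mathematics*, 16, 1–3.

Bertsekas, D. P. (1982). Projected Newton methods for optimization problems with simple constraints. *SIAM Journal on Control and Optimization*, 20(2), 221–246.

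Calamai, P. H. and Moré, J. J. (1987). Projected gradient methods for linearly constrained problems. *Mathematical Programming*, 39, 93–116.

Gafni, E. M. and Bertsekas, D. P. (1984). Two-metric projection methods for constrained optimization. *SIAM Journal on Control and Optimization*, 22(6), 936–964.

Hallak, N. (2026). A stationarity-based regret framework for time-varying nonconvex composite optimization. arXiv:2611.27218.

Hallak, N., Mertikopoulos, P. and Cevher, V. (2021). Regret minimization in stochastic non-convex learning via a proximal-gradient approach. *International Conference on Machine Learning*. arXiv:2010.06250.

Hazan, E., Singh, K. and Zhang, C. (2017). Efficient regret minimization in non-convex games. *International Conference on Machine Learning*. arXiv:1708.00075.

Huang, W., Jiang, J. and Liu, X. (2020). Online non-convex learning for river pollution source identification. arXiv:2005.11065.

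Ji, J., Pang, J.-S. and Xu, R. (2026). Online optimization of difference-of-convex compositions with smooth mappings. arXiv:2607.19553.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

## Appendix A. Supplements for Section 3

**Proof of Theorem 3.1.** Fix a round $n$ and put $\xi=\tau^L\otimes\eta^{0,n}$. Argue by induction on the calls in this round. The vector $\hat\eta$ in the loop test is either $\eta^{0,n}$ or the output of the previous call, so $\hat\eta\ge\xi$. By (3), $\|p(\xi)\|\ge\|p(\hat\eta)\|>\delta$.

If the search reaches $\xi$, the trial displacement $u=\xi\otimes p(\xi)/\|p(\xi)\|$ satisfies

$$
u_ig_i\ge0,\qquad\|u\|\le\|\xi\|_\infty\le\rho,\qquad|u_i|\le\xi_i|g_i|/\delta\le2|g_i|/\tilde\beta.
$$

Every term of the sum in (4), taken with $\tilde\beta$, is then nonnegative. So $F^n(x-u)\le F^n(x)$, and $\xi$ is accepted. ∎

**Proof of Theorem 3.2.** Consider a gradient step $u=\eta\otimes p(\eta)$ in round $n$, and put $q=p(h\mathbf 1)$. The loop test was passed with a vector at least $h\mathbf 1$, so (3) gives

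$$
\|q\|>\delta,\qquad|q_i|\le|g_i|,\qquad h|q_i|\le|u_i|\le H|g_i|,\qquad u_ig_i\ge0.
$$

Substituting in (4),

$$
F^n(x)-F^n(x-u)\ \ge\ \sum_ih|q_i|\Bigl(1-\frac{\beta H}2\Bigr)|g_i|\ \ge\ \alpha\|q\|^2\ >\ \alpha\delta^2. \tag{8}
$$

Since $F^n$ is bounded on $\mathcal F$, every round ends.

(i) Now let $\eta\ge\eta^0$ be the vector used to measure the regret. Round $n-1$ stopped with a step vector at most $\eta$, so (3) gives $\|\nabla_{\mathcal F,\eta}F^{n-1}(x^n)\|\le\delta$. This also holds for $n=1$, as $F^0=0$. Clipping is $1$-Lipschitz and $F^n-F^{n-1}=(\Psi^n-\Psi^{n-w})/w$, so

$$
\|\nabla_{\mathcal F,\eta}F^n(x^n)\|\le\delta+\frac1w\|\nabla\Psi^n(x^n)-\nabla\Psi^{n-w}(x^n)\|\le\delta+\frac{2\kappa}w.
$$

Square and sum over $n$.

(ii) Put $e_j=\min\{j+w,N+1\}$. The loss $\Psi^j$ is in the window during the consecutive rounds $j,\dots,e_j-1$, so its changes telescope:

$$
\begin{aligned}
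\sum_{n=1}^N\bigl[F^n(x^n)-F^n(x^{n+1})\bigr]
&=\frac1w\sum_{j=1}^N\sum_{n=j}^{e_j-1}\bigl[\Psi^j(x^n)-\Psi^j(x^{n+1})\bigr]\\
&=\frac1w\sum_{j=1}^N\bigl[\Psi^j(x^j)-\Psi^j(x^{e_j})\bigr].
\end{aligned} \tag{9}
$$

The left side is at least $\alpha\delta^2T$ by (8), and the right side is at most $\Delta N/w$. This proves (6). Finally, (5) and the definition of $\eta'$ give $\eta'\le\eta^0$ and $0<\|\eta'\|_{\min}-\beta H^2/2\le\alpha$. Together with $\Delta\le2B$, this turns (6) into (7). ∎
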